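# ESTIMATION OF THE LOGARITHMIC DERIVATIVE OF A DENSITY WHEN THE CONTAMINATION HAS NO KNOWN RATE

Claude

*Autonomous unpublished manuscript*

Let $g$ be a density on $R^d$ with score $s=\nabla g/g$ and finite Fisher information $I(g)$. The observations are $Y_j=V_j+Z_j$, where $Z_j$ is determined by the past and $V_j$ has conditional density $g$ given the past. One sequence of estimates $h_n$ is shown to have the following properties with probability one. If $n^{-1}\sum (|Z_j|\wedge1)\to0$, however slowly, then $n^{-1}\sum|h_n(Y_j)-s(V_j)|^2\to0$ and $n^{-1}\sum|h_n(Y_j)|^2\to I(g)$. If $Z_n\to0$, then $\limsup\int|h_n-s|^2g\le\rho(g)$, where $\rho(g)$ measures the discontinuity of the score under small convolutions. At every $g$ this bound is the best possible among estimates that are consistent, for all densities with finite information, when only finitely many observations are contaminated. The number $\rho(g)$ is zero if $\log g$ has a Lipschitz gradient and infinite if $g$ vanishes on a set of positive measure, and every intermediate value occurs. Convergence in $L_2(g)$ holds for all $g$ with finite information if $Z_n\to0$ and a positive fraction of the $Z_j$ obey a rate chosen in advance. The values $s(V_j)$ and $I(g)$ are also recovered under a slowly varying drift, and in stationary autoregressions with an arbitrary measurable regression function.

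**1. Introduction.** Fabian (1973, Theorem 2.2) estimated $g'/g$ on the line from observations $V_j+Z_j$ as above, assuming that $g'$ is continuous, $I(g)<\infty$ and $Z_n\to0$. His estimates converge pointwise on $\{g>0\}$. They converge in $L_2(g)$, and give a consistent estimate of $I(g)$, under the further condition

$$\frac1{n\varepsilon_n}\sum_{j=1}^n|Z_j|\to0. \tag{F}$$

The sequence $\varepsilon_n\to0$ enters the construction, so a rate for the contamination has to be known in advance.

We determine what can be done without (F), in any dimension and assuming of $g$ only that its information is finite. For the estimation of $I(g)$ no rate is needed. For the estimation of the score in $L_2(g)$ the absence of a rate has an exact price $\rho(g)$. One estimate achieves it for all $g$ at once (Theorem 2.2), and no estimate consistent under finitely many contaminated observations does better at any $g$ (Theorem 2.3). In particular (F) cannot be deleted from Fabian's theorem. It is enough, however, that a positive fraction of the $Z_j$ obey a known rate, and this fraction cannot be allowed to tend to zero. For the symmetric unimodal densities of his Extension 2.4, a modified estimate needs no rate (Extension 2.5). Extension 2.6 treats contaminations that do not tend to zero. All these results concern limits, and no speed of convergence is claimed.

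For independent uncontaminated observations on the line, $L_2(g)$ consistency in probability under finite information is classical (Stone (1975), Bickel (1982)). Rates are known under smoothness, tail or shape restrictions (Wibisono, Wu and Yang (2024), Lewis et al. (2025); for $I(g)$, Cao et al. (2020)). The results known to us on estimating the score from residuals assume a rate for the errors of the residuals (e.g. Schick (1993), Feng et al. (2024)). The closest results without a rate concern the density itself. Devroye et al. (2012) proved $L_1$ consistency from regression residuals when errors and design are independent. Bott, Devroye and Kohler (2013) showed that $L_1$ consistency is impossible in general under arbitrary measurement errors whose average size vanishes. The obstruction found here is different: it occurs with nonrandom $Z_j$, for which both $I(g)$ and the score (in measure) can be estimated.

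Several tools are borrowed. The estimate is a trimmed kernel ratio as in Stone and Bickel, made piecewise constant as in Fabian. The use of Fatou's lemma with an upper bound on the information follows Fabian and Hájek and Šidák (1967). Lemma 2.1(i) is the projection property of scores of Stam (1959) and Blachman (1965). Replacing an unobservable loss by an observable criterion is the idea of score matching (Cox (1985), Hyvärinen (2005)). The lower bound uses the familiar device of ever longer blocks.

**2. The results.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norms with respect to Lebesgue measure, and $B_r=\{|x|\le r\}$. The letters $\mu,\nu,\kappa,\lambda$ denote probability measures on $R^d$, and $\delta_z$ is the unit mass at $z$. Formulas are numbered separately in each item.

If a density $f$ has a weak gradient, put $s_f=\nabla f/f$ on $\{f>0\}$, $s_f=0$ elsewhere, and $I(f)=\int|s_f|^2f$. Throughout, $g$ is such a density with $I(g)<\infty$, $G$ is its distribution and $s=s_g$. By the chain rule for weak derivatives, $\nabla g=sg$ a.e., and $\psi=g^{1/2}$ has the weak gradient $\frac12s\psi\in L_2$. By the Schwarz inequality, $\|\nabla g\|_1\le I(g)^{1/2}$. When $d=1$ we take $g$ continuous.

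The *model* is as follows. There are $\sigma$-fields $\mathscr F_0\subset\mathscr F_1\subset\cdots$ such that $Z_j$ is $\mathscr F_{j-1}$-measurable, $V_j$ is $\mathscr F_j$-measurable, and $V_j$ has conditional distribution $G$ given $\mathscr F_{j-1}$. One observes $Y_j=V_j+Z_j$. An *estimate* is a sequence of $R^d$-valued Borel functions of $(Y_1,\dots,Y_n,x)$.

Define

$$\rho(g)=\lim_{r\downarrow0}\ \sup_{\mu(B_r)=1}\int|s_{g*\mu}-s|^2\,dG\in[0,\infty]$$

and, for bounded Borel $h:R^d\to R^d$,

$$D(h,\mu)=\iint|h(v+z)-s(v)|^2\,G(dv)\,\mu(dz).$$

We shall use the inequality of Azuma (1967): a sum of $n$ martingale differences, each bounded by $B$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2nB^2))$.

(2.1) LEMMA. *Let $f=g*\mu$, and let $h$ be a Borel function with $|h|\le M$.*

(i) *We have $|s_f|^2f\le(|s|^2g)*\mu$ a.e., so that $I(f)\le I(g)$, and*

$$D(h,\mu)=I(g)-I(f)+\int|h-s_f|^2f .$$

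(ii) *If $\kappa(B_r)=1$, then $\|f*\kappa-f\|_1\le rI(g)^{1/2}$ and*

$$|D(h,\mu*\kappa)^{1/2}-D(h,\mu)^{1/2}|\le MrI(g)^{1/2}+\omega(r),$$

*where the function $\omega$ depends only on $g$, and $\omega(r)\to0$ as $r\to0$.*

(iii) *If $\mu_n\to\delta_0$ weakly, then $g*\mu_n\to g$ and $\nabla(g*\mu_n)\to\nabla g$ in $L_1$. Hence $s_{g*\mu_n}\to s$ in $G$-measure.*

PROOF. The weak gradient of $f$ is $(sg)*\mu$. If $V$ and $U$ are independent with distributions $G$ and $\mu$, this says that $s_f(V+U)=E[s(V)\mid V+U]$. Part (i) follows from Jensen's inequality and the orthogonality property of conditional expectations.

Let a subscript $z$ denote translation by $z$. The first assertion of (ii) follows from $\|g_y-g\|_1\le|y|\,\|\nabla g\|_1$. For the second, write

$$D(h,\mu*\kappa)=\iint\|h\psi_{z+y}-2\nabla\psi_{z+y}\|_2^2\,\kappa(dy)\,\mu(dz).$$

The same formula with $z$ in place of $z+y$ gives $D(h,\mu)$. By Minkowski's inequality the square roots differ by at most

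$$M\sup_{|y|\le r}\|\psi_y-\psi\|_2+2\sup_{|y|\le r}\|\nabla\psi_y-\nabla\psi\|_2 .$$

The first term is at most $Mr\|\nabla\psi\|_2$. Call the second $\omega(r)$; it tends to zero because translation is continuous in $L_2$.

Part (iii) holds because $z\mapsto\|u_z-u\|_1$ is bounded and continuous for $u\in L_1$. ∎

(2.2) THEOREM. *Assume the model. Let $K$ be a twice continuously differentiable probability density vanishing outside $B_1$. Let $b=b_n$ be positive numbers with $b_n\to0$ and $nb_n^{3(d+3)^2}\ge1$. Set $K_b(x)=b^{-d}K(x/b)$ and*

$$\hat p_n(x)=n^{-1}\sum_{j=1}^nK_b(x-Y_j).$$

*Partition $R^d$ into a grid of cubes $Q$ of side $b^{d+4}$, with centers $x_Q$. Let $A_n$ be the union of those cubes $Q\subset B_{1/b}$ for which*

$$\hat p_n(x_Q)\ge b,\qquad|\nabla\hat p_n(x_Q)|\le b^{-1/3}\hat p_n(x_Q).$$

*On each such cube let $h_n=\nabla\hat p_n(x_Q)/\hat p_n(x_Q)$, and let $h_n=0$ outside $A_n$. Put*

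$$J_n=n^{-1}\sum_{j=1}^n|h_n(Y_j)|^2,\qquad L_n=n^{-1}\sum_{j=1}^n|h_n(Y_j)-s(V_j)|^2 .$$

*Then the following statements hold outside one event of probability zero.*

(i) *With no further condition on the $Z_j$, $\;L_n+J_n\to I(g)$.*

(ii) *If*

$$n^{-1}\sum_{j=1}^n(|Z_j|\wedge1)\to0, \tag{1}$$

*then $h_n\to s$ in $G$-measure, $L_n\to0$, $J_n\to I(g)$, and*

$$n^{-1}\sum_{j=1}^nh_n(Y_j)h_n(Y_j)^T\to\int ss^T\,dG .$$

(iii) *If* (1) *holds and*

$$\liminf n^{-1}\#\{j\le n:|Z_j|\le b_n\}>0, \tag{2}$$

*then $\int|h_n-s|^2\,dG\to0$.*

(iv) *If $Z_n\to0$, then $h_n(x)\to\nabla g(x)/g(x)$ at every $x$ near which $g$ is positive and continuously differentiable, and*

$$\limsup\int|h_n-s|^2\,dG\le\rho(g). \tag{3}$$

Given Fabian's $\varepsilon_n$, choose $b_n\ge\varepsilon_n$. By Markov's inequality, (F) makes the fraction in (2) tend to one. So under his assumptions $h_n$ has all three properties in his theorem.

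The next result shows that (3) is exact, and that the fraction in (2) cannot be allowed to vanish. Call an estimate $\tilde h_n$ *consistent at* a density $f$ if $\int(|\tilde h_n-s_f|\wedge1)f\to0$ in probability whenever the model holds with $f$ in place of $g$ and $Z_j=0$ beyond some nonrandom index.

(2.3) THEOREM. *Let $\tilde h_n$ be consistent at $g*\mu$ for every compactly supported $\mu$, and let $\pi_n\to0$. Then there are a nonrandom sequence $z_j\to0$ and integers $n_1<n_2<\cdots$ with the following properties. For all large $n$, at least $n\pi_n$ of $z_1,\dots,z_n$ are zero. If $Y_j=V_j+z_j$, with $V_j$ independent with density $g$, then with probability one*

$$\liminf_{k}\int|\tilde h_{n_k}-s|^2\,dG\ge\rho(g).$$

The estimate $h_n$ satisfies the hypothesis. So does Fabian's, when $d=1$ and $g'$ is continuous. Thus an estimate of this kind that is $L_2(G)$ consistent under every contamination $Z_n\to0$ exists if and only if $\rho(g)=0$.

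(2.4) PROPOSITION. (i) *Suppose there are $r>0$ and $H\in L_2(G)$ with $|s(x-z)|\le H(x)$ for all $x$ and all $z\in B_r$. Then $\rho(g)=0$. This is so if $g>0$ and $\nabla\log g$ is Lipschitz.*

(ii) *If $g$ vanishes on a set of positive Lebesgue measure, or if $d=1$ and $g$ has a zero, then $\rho(g)=\infty$.*

(iii) *Let $d=1$ and let $g$ be positive and log-concave. If $\int[s(x-r)^2+s(x+r)^2]\,G(dx)<\infty$ for some $r>0$, then $\rho(g)=0$. Otherwise $\rho(g)=\infty$.*

(iv) *Every number in $[0,\infty]$ equals $\rho(g)$ for some positive, infinitely differentiable density $g$ on the line with $I(g)<\infty$.*

(2.5) EXTENSION. *In Theorem* (2.2) *let $d=1$, and let $g$ be even and nonincreasing on $[0,\infty)$. Set*

$$\bar h_n(t)=-\operatorname{sgn}(t)\,\bigl(|h_n(t)|\wedge|h_n(-t)|\bigr).$$

*Then $\int|\bar h_n-s|^2\,dG\to0$ almost surely on the event $\{Z_n\to0\}$.*

This holds even when $\rho(g)=\infty$. Theorem (2.3) does not apply, because $\bar h_n$ is not consistent at the translates of $g$.

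When the $Z_j$ do not tend to zero, $g$ can at best be identified up to a translation. The values $s(V_j)$ and the information are not affected by this ambiguity.

(2.6) EXTENSION. *In the setting of Theorem* (2.2) *let $W_{kj}$, $k=1,2,\dots$, be observable $\mathscr F_{j-1}$-measurable random vectors. Define $h_{nk},J_{nk},L_{nk}$ as there, with the residuals $Y_j-W_{kj}$ in place of the $Y_j$. Let $\hat k$ be the first maximizer of $J_{nk}$ over $k\le n$. Then with probability one*

$$L_{n\hat k}-\min_{k\le n}L_{nk}\to0. \tag{1}$$

*Moreover, $L_{n\hat k}\to0$ and $J_{n\hat k}\to I(g)$ almost surely on the event that, for some $c\in R^d$,*

$$\inf_k\ \limsup_n\ n^{-1}\sum_{j=1}^n(|Z_j-W_{kj}+c|\wedge1)=0. \tag{2}$$

*One choice of the $W_{kj}$, requiring no knowledge of $g$ or of the $Z_j$, gives* (2) *almost surely in both of the following cases.*

(a) *$n^{-1}\sum_{j=1}^n(|Z_{j+1}-Z_j|\wedge1)\to0$ almost surely.*

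(b) *$Z_j=m(X_j,Y_{j-1},X_{j-1},Y_{j-2},\dots)$ with an unknown Borel function $m$. Here the $X_j$ are observed $\mathscr F_{j-1}$-measurable covariates in a Euclidean space, possibly absent, and $(X_j,Y_j)$, $-\infty<j<\infty$, is stationary.*

(2.7) PROOF OF THEOREM 2.2. We consider only large $n$. Put $M=b^{-1/3}$, so that $|h_n|\le M$, and

$$\mu_n=n^{-1}\sum_{j=1}^n\delta_{Z_j},\qquad\nu_n=\mu_n*K_b,\qquad p_n=g*\nu_n .$$

The number of cubes $Q\subset B_{1/b}$ is $O(b^{-d(d+5)})$, which is $O(n)$.

*The exceptional event.* Let $s^*=s$ where $|s|\le1/b$, and $s^*=0$ elsewhere. For each cube $Q\subset B_{1/b}$ consider the coordinates $\varphi(v,z)$ of the four functions

$$K_b(x_Q-v-z),\qquad\nabla K_b(x_Q-v-z),\qquad\chi_Q(v+z),\qquad\chi_Q(v+z)s^*(v).$$

All are bounded by $Cb^{-d-1}$, and $E[\varphi(V_j,Z_j)\mid\mathscr F_{j-1}]=\int\varphi(v,Z_j)\,G(dv)$. By Azuma's inequality, each of the $O(n)$ inequalities

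$$\Bigl|n^{-1}\sum_{j=1}^n\varphi(V_j,Z_j)-\iint\varphi\,dG\,d\mu_n\Bigr|\le Cb^{-d-1}n^{-1/3}\le Cb^{d(d+5)+8} \tag{1}$$

fails with probability at most $2\exp(-n^{1/3}/8)$. So with probability one they all hold for all large $n$. The $V_j$ are independent with distribution $G$, so also $n^{-1}\sum s(V_j)s(V_j)^T\to\int ss^T\,dG$ with probability one.

Fix a sample point with these two properties. The rest of the proof is deterministic. Until the end of the proof of (i), the bounds on the error terms do not depend on the $Z_j$.

*Comparison of $h_n$ with $s_{p_n}$.* The first and second derivatives of $p_n=K_b*(g*\mu_n)$ are $O(b^{-d-2})$ uniformly. Together with (1) this gives

$$|\hat p_n(x_Q)-p_n(x)|+|\nabla\hat p_n(x_Q)-\nabla p_n(x)|=O(b^2) \tag{2}$$

uniformly for $x\in Q\subset B_{1/b}$. If $x\in Q\subset A_n$, then $p_n(x)\ge b/2$ and

$$h_n(x)-s_{p_n}(x)=\frac{h_n(x)[p_n(x)-\hat p_n(x_Q)]+\nabla\hat p_n(x_Q)-\nabla p_n(x)}{p_n(x)} .$$

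Therefore

$$\sup_{A_n}|h_n-s_{p_n}|=O(Mb)=o(1). \tag{3}$$

Conversely, let $x\in Q\subset B_{1/b}$ satisfy $p_n(x)\ge2b$ and $|s_{p_n}(x)|\le M/2$. Then (2) gives $\hat p_n(x_Q)\ge b$ and

$$|\nabla\hat p_n(x_Q)|\le\tfrac12M\hat p_n(x_Q)+O(Mb^2)\le M\hat p_n(x_Q).$$

Hence

$$A_n\supset\{x:\ |x|\le1/(2b),\ p_n(x)\ge2b,\ |s_{p_n}(x)|\le M/2\}. \tag{4}$$

*Proof of* (i). The function $h_n$ is constant on the cubes. Multiplying (1) by these constants and summing over the cubes, we obtain

$$J_n=\int|h_n|^2\,(g*\mu_n)+O(M^2b^8),$$

$$n^{-1}\sum_{j=1}^nh_n(Y_j)\cdot s^*(V_j)=\iint h_n(v+z)\cdot s^*(v)\,G(dv)\,\mu_n(dz)+O(Mb^8).$$

Since $|s-s^*|\le b|s|^2$, replacing $s^*$ by $s$ changes each side of the last formula by $O(Mb)$. Expanding the square in $L_n$ now gives

$$L_n=D(h_n,\mu_n)+o(1). \tag{5}$$

By Lemma (2.1)(ii), $M^2\|p_n-g*\mu_n\|_1=O(b^{1/3})$. Using this, and then (3) and $I(p_n)\le I(g)$, we get

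$$J_n=\int|h_n|^2p_n+o(1)=\int_{A_n}|s_{p_n}|^2p_n+o(1). \tag{6}$$

As $h_n=0$ outside $A_n$, Lemma (2.1)(i) gives

$$D(h_n,\nu_n)=I(g)-\int_{A_n}|s_{p_n}|^2p_n+\int_{A_n}|h_n-s_{p_n}|^2p_n=I(g)-J_n+o(1).$$

In particular $D(h_n,\nu_n)$ is bounded. Since $Mb\to0$, Lemma (2.1)(ii) shows that it differs from $D(h_n,\mu_n)$ by $o(1)$. With (5), this proves (i).

*Proof of* (ii). Under (2.2.1), $\nu_n\to\delta_0$ weakly. By Lemma (2.1)(iii), every subsequence has a further subsequence along which $p_n\to g$ and $\nabla p_n\to\nabla g$ a.e. Along it, by (4) and (3), almost every $x$ with $g(x)>0$ lies eventually in $A_n$ and satisfies $h_n(x)\to s(x)$. Hence, along the whole sequence,

$$G(A_n)\to1,\qquad h_n\to s\ \text{ in }G\text{-measure},\qquad\liminf J_n\ge I(g), \tag{7}$$

the last by (6) and Fatou's lemma. Since $L_n\ge0$, part (i) forces $L_n\to0$ and $J_n\to I(g)$. The assertion about matrices follows from $L_n\to0$ by the Schwarz inequality.

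*Proof of* (iii). By (ii) and (5),

$$n^{-1}\sum_{j=1}^nD(h_n,\delta_{Z_j})=D(h_n,\mu_n)\to0 .$$

Because of (2.2.2) we can pick $\zeta_n$ among $Z_1,\dots,Z_n$ with $|\zeta_n|\le b$ and $D(h_n,\delta_{\zeta_n})\to0$. Lemma (2.1)(ii), with $\mu=\delta_0$ and $\kappa=\delta_{\zeta_n}$, gives $\int|h_n-s|^2\,dG=D(h_n,\delta_0)\to0$.

*Proof of* (iv). Define $\tilde\nu_n$ and $\tilde p_n=g*\tilde\nu_n$ like $\nu_n$ and $p_n$, but with $Z_j$ replaced by $0$ for $j\le n^{1/2}$. Then $\tilde\nu_n(B_{r_n})=1$, where

$$r_n=b+\sup_{j>n^{1/2}}|Z_j|\to0 .$$

The functions $\tilde p_n-p_n$ and $\nabla\tilde p_n-\nabla p_n$ are uniformly $O(n^{-1/2}b^{-d-1})$, which is $O(b^2)$. So (2), (3) and (4) hold with $\tilde p_n$ in place of $p_n$.

If $g$ is positive and continuously differentiable near $x$, then $\tilde p_n(x)\to g(x)$ and $\nabla\tilde p_n(x)\to\nabla g(x)$. The pointwise assertion follows from (4) and (3). Finally,

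$$\int|h_n-s|^2\,dG\le\Bigl[\Bigl(\int|s_{\tilde p_n}-s|^2\,dG\Bigr)^{1/2}+\sup_{A_n}|h_n-s_{\tilde p_n}|\Bigr]^2+\int_{R^d\setminus A_n}|s|^2\,dG .$$

By (3), (7) and $r_n\to0$, the upper limit of the right side is at most $\rho(g)$. ∎

(2.8) PROOF OF THEOREM 2.3. If $\rho(g)=0$, take $z_j=0$. Otherwise choose numbers $0<c_k<\rho(g)$ with $c_k\to\rho(g)$.

We first find $\alpha_1\ge\alpha_2\ge\cdots>0$ and measures $\mu_k$ such that, with $f_k=g*\mu_k$,

$$\mu_k(B_{1/k})=1,\qquad\mu_k\{0\}\ge\alpha_k,\qquad\int|s_{f_k}-s|^2\,dG>c_k. \tag{1}$$

There are $\lambda_i$, with supports shrinking to $\{0\}$, such that $\int|s_{g*\lambda_i}-s|^2\,dG\to\rho(g)$. On the set $\{g*\lambda_i=0\}$ the integrand is $|s|^2$, and the $G$-measure of this set is at most $\|g*\lambda_i-g\|_1\to0$. So, given $k$, we can fix $i$ such that $\lambda_i(B_{1/k})=1$ and the integral over $\{g*\lambda_i>0\}$ exceeds $c_k$. On the latter set the score of $(1-\alpha)g*\lambda_i+\alpha g$ tends a.e. to $s_{g*\lambda_i}$ as $\alpha\to0$. By Fatou's lemma, $\mu_k=(1-\alpha_k)\lambda_i+\alpha_k\delta_0$ satisfies (1) for every small enough $\alpha_k>0$.

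Next, there is $\eta_k>0$ such that, for every Borel $h$,

$$\int(|h-s_{f_k}|\wedge1)f_k<\eta_k\quad\text{implies}\quad\int|h-s|^2\,dG>c_k. \tag{2}$$

Otherwise, since $g\le f_k/\alpha_k$, some sequence of functions $h$ with $\int|h-s|^2\,dG\le c_k$ would tend to $s_{f_k}$ in $G$-measure. Fatou's lemma would then contradict (1).

Let the $Z_j$ be independent of each other and of the $V_j$, and let $Z_j$ have distribution $\mu_k$ for $n_{k-1}<j\le n_k$. Here $n_0=0$, and the $n_k$ are chosen inductively as follows.

Suppose $n_0,\dots,n_{k-1}$ have been chosen. Let $P_k$ be the law that $(Y_1,Y_2,\dots)$ would have if the $k$th block never ended. Under $P_k$ the observations are independent, all have densities, and those after $n_{k-1}$ have density $f_k$. Let $P_k'$ be the law of the observations in the model with density $f_k$, with independent standard normal contaminations up to $n_{k-1}$ and none afterwards. Under $P_k'$ the first $n_{k-1}$ observations have a positive joint density, so $P_k$ is absolutely continuous with respect to $P_k'$.

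By hypothesis, $\int(|\tilde h_n-s_{f_k}|\wedge1)f_k\to0$ in $P_k'$-probability, and hence in $P_k$-probability. By (2) we can choose $n_k>n_{k-1}$ so large that

$$P_k\Bigl\{\int|\tilde h_{n_k}-s|^2\,dG\le c_k\Bigr\}\le2^{-k}, \tag{3}$$

$$\sup_{n>n_k}\pi_n\le\alpha_{k+1}/2,\qquad\sum_{n>n_k}2\exp(-n\alpha_{k+1}^2/8)\le2^{-k}. \tag{4}$$

The event in (3) depends only on $Y_1,\dots,Y_{n_k}$, so it has the same probability in the completed construction.

If $n_k<n\le n_{k+1}$, each of $Z_1,\dots,Z_n$ is zero with probability at least $\alpha_{k+1}$. By Azuma's inequality and (4), the probability that fewer than $n\pi_n$ of them are zero, for some $n$ in this range, is at most $2^{-k}$.

By the Borel–Cantelli lemma, both assertions of the theorem hold with probability one for the random sequence $(Z_j)$. Also $Z_j\to0$, by (1). Since $(Z_j)$ is independent of $(V_j)$, Fubini's theorem shows that almost every realization $(z_j)$ has the required properties. ∎

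(2.9) PROOF OF PROPOSITION 2.4. (i) If $\mu(B_r)=1$, then for almost every $x$ the vector $s_{g*\mu}(x)$ is either zero or an average of the $s(x-z)$, $z\in B_r$. Thus $|s_{g*\mu}|\le H$ a.e. Apply Lemma (2.1)(iii) and dominated convergence. If $s$ has Lipschitz constant $C$, take $H=|s|+Cr$.

(ii) Suppose $\rho(g)<\infty$. Taking $\mu=\delta_z$, we see that $\int|s(x-z)|^2\,G(dx)$ is bounded for $z$ in some $B_r$. Integration over $z$ gives

$$\int|s(y)|^2\,G(y+B_r)\,dy<\infty .$$

Let $B$ be the open ball of radius $r/2$ about a point of the support of $G$. For $y\in B$ we have $G(y+B_r)\ge G(B)>0$, so $\int_B|s|^2<\infty$.

The gradient of $\log(g+\varepsilon)$ is bounded in norm by $|s|$. By the Poincaré inequality on $B$,

$$\int_B\int_B|\log(g(x)+\varepsilon)-\log(g(y)+\varepsilon)|^2\,dx\,dy\le C\int_B|s|^2$$

with $C$ independent of $\varepsilon>0$. Since $G(B)>0$, letting $\varepsilon\to0$ shows that $g>0$ a.e. on $B$. The support of $G$ is therefore open as well as closed, and so it is $R^d$. Thus $g>0$ a.e. and $s$ is locally square integrable. If $d=1$, then $\log g$, whose derivative on $\{g>0\}$ is $s$, cannot tend to $-\infty$ at a finite point. So $g$ has no zero.

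(iii) Here $s$ can be taken monotone. If the integral is finite for some $r$, apply (i) with $H(x)=|s(x-r)|+|s(x+r)|$. If it is infinite for all $r$, use $\mu=\delta_{\pm r}$ in the definition of $\rho$.

(iv) The normal density has $\rho=0$. Replacing $g(x)$ by $ag(ax)$, $a>0$, multiplies $\rho$ by $a^2$. So we need one example with $0<\rho<\infty$ and one with $\rho=\infty$.

Let $w$ be the logistic density, so that $|w'/w|\le1$ and $w(x)\le e^{-|x|}$. Let $\phi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $k\ge10$ put

$$E_k=[4k-k^{-3},\,4k+k^{-3}],\qquad u_k(x)=k^2\phi(k^3(x-4k)).$$

Choose a smooth $v_k$ with values in $[0,1]$, supported in $E_k-1/k$, such that $\int(v_k')^2w=k^{-2}$. A suitable multiple of a rapidly oscillating function will do. The supports of all the $u_k$ and $v_k$ are disjoint.

Let $q=1+\sum(u_k+v_k)$ and $g=cqw$, where $c$ is the normalizing constant. Then $s=w'/w+q'/q$ and

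$$s^2g\le2c\,[q+(q')^2]\,w, \tag{1}$$

so $I(g)<\infty$.

On $E_k$ we have $g\ge ck^2w$, and $s(x-1/k)$ differs by at most $1$ from $(v_k'/(1+v_k))(x-1/k)$. The square of the last function has $G$-integral over $E_k$ at least

$$\frac{ck^2}{4e}\int(v_k')^2w=\frac c{4e}. \tag{2}$$

Since $\int_{E_k}(1+|s|)^2\,dG\to0$, the choice $\mu=\delta_{1/k}$ gives $\rho(g)\ge c/(4e)$.

If $\mu(B_1)=1$, then $g*\mu\ge cw/e$. By Lemma (2.1)(i),

$$\int s_{g*\mu}^2\,dG\le e\sup_{|z|\le1}\int(s^2g)(x-z)\,q(x)\,dx .$$

By (1) and $q\le2+\sum u_k$, the last integral is at most

$$2I(g)+2c\sum_k\int\bigl([q+(u_k')^2+(v_k')^2]\,w\bigr)(x-z)\,u_k(x)\,dx .$$

The terms with $q$ and $(u_k')^2$ have a sum bounded uniformly in $|z|\le1$, because $w$ decreases exponentially. The integral with $(v_k')^2$ is at most $1$. It vanishes unless $|z-1/k|\le3k^{-3}$, and this happens for at most one $k\ge10$. Hence $\rho(g)<\infty$.

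If instead $\int(v_k')^2w=k^{-3/2}$, then $I(g)$ is still finite, while the left side of (2) tends to infinity. In that case $\rho(g)=\infty$. ∎

(2.10) PROOF OF EXTENSION 2.5. We use $\tilde p_n$, $\tilde\nu_n$ and $r_n$ from (2.7). Since $g$ is even,

$$\tilde p_n(t)+\tilde p_n(-t)=\int[g(t-z)+g(t+z)]\,\tilde\nu_n(dz).$$

If $|z|\le r_n\le|t|$, one of $|t-z|$ and $|t+z|$ is at most $|t|$. If $|z|\le r_n$ and $|t|<r_n$, the integrand is at least $2g(2r_n)$, which exceeds $g(0)$ for large $n$. So eventually $g(t)\le\tilde p_n(t)+\tilde p_n(-t)$ for all $t$, and

$$(|\bar h_n-s|^2g)(t)\le2(s^2g)(t)+2(h_n^2\tilde p_n)(t)+2(h_n^2\tilde p_n)(-t). \tag{1}$$

We have $\int h_n^2\tilde p_n\to I(g)$, by (2.7.6), Theorem (2.2)(ii) and $\|\tilde p_n-p_n\|_1\le2n^{-1/2}$. Also $h_n^2\tilde p_n\to s^2g$ in $G$-measure, so $\int(s^2g-h_n^2\tilde p_n)^+\to0$ by dominated convergence. Hence $h_n^2\tilde p_n\to s^2g$ in $L_1$, and the right side of (1) converges in $L_1$.

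Since $|s|$ is even and $s(t)=-\operatorname{sgn}(t)|s(t)|$ a.e., we have $\bar h_n\to s$ in $G$-measure. The dominated convergence theorem, with the $L_1$-convergent majorants in (1), finishes the proof. ∎

(2.11) PROOF OF EXTENSION 2.6. For each $k$ the residuals follow the model, with contaminations $Z_j-W_{kj}$. Requiring (2.7.1) for all $k\le n$ raises the number of inequalities to $O(n^2)$, so with probability one they still all hold for large $n$. The error bounds in the proof of Theorem (2.2)(i) do not depend on the contaminations. Hence

$$\max_{k\le n}|L_{nk}+J_{nk}-I(g)|\to0, \tag{1}$$

which implies (2.6.1).

At a sample point where (2.6.2) holds, there are $k_n\le n$ such that the empirical measure of the $Z_j-W_{k_nj}$, $j\le n$, tends weakly to $\delta_{-c}$. The corresponding $p_n$ and $\nabla p_n$ tend in $L_1$ to $g(\cdot+c)$ and its gradient. The deterministic argument for (2.7.7) gives $\liminf J_{nk_n}\ge I(g(\cdot+c))=I(g)$. As $J_{n\hat k}\ge J_{nk_n}$, (1) yields $L_{n\hat k}\to0$ and $J_{n\hat k}\to I(g)$.

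It remains to give a countable family of $W$'s for each of (a) and (b). Their union then serves for both.

(a) Let $T_k(y_1,\dots,y_k)$ be the solution $t$ of $\sum_i\arctan(y_i-t)=0$, taken coordinatewise. Put $W_{kj}=T_k(Y_{j-1},\dots,Y_{j-k})$ for $j>k$, and $W_{kj}=0$ otherwise. In each coordinate $T_k$ is nondecreasing in its arguments and commutes with translations. Therefore

$$|W_{kj}-Z_j-T_k(V_{j-1},\dots,V_{j-k})|\le d^{1/2}\sum_{i=1}^k|Z_{j-i+1}-Z_{j-i}| .$$

Let $c$ solve $\int\arctan(v-c)\,G(dv)=0$ coordinatewise. By (a) and the ergodic theorem, the upper limit in (2.6.2) is almost surely at most $E(|T_k(V_1,\dots,V_k)-c|\wedge1)$. This tends to zero as $k\to\infty$, by the law of large numbers and the strict monotonicity of $\arctan$.

(b) Enumerate as $m_1,m_2,\dots$ the $R^d$-valued polynomials with rational coefficients in finitely many of the arguments of $m$. Put $W_{kj}=m_k(X_j,Y_{j-1},\dots)$, with $W_{kj}=0$ for the finitely many $j$ at which an argument is unobserved.

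Under the stationary law, $m$ is a limit in probability of continuous functions of finitely many arguments. By the Weierstrass theorem it is then also a limit in probability of a sequence of the $m_k$. By the ergodic theorem, the averages in (2.6.2), with $c=0$, converge almost surely to random variables $\xi_k\ge0$ with $E\xi_k=E(|m-m_k|\wedge1)$. Hence $E\inf_k\xi_k\le\inf_kE\xi_k=0$, and (2.6.2) holds almost surely. ∎
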